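# Zeroth-Order Oracles Keep Their Own Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that estimate a gradient from their neighbours' function values and descend it with no formation controller. When each agent in $\mathbb R^d$ has $d$ neighbours, the resulting flow conserves the length of every link. For a planar ring in a time-varying strongly convex field, the estimation error itself maintains the formation: a strictly convex ring never collides or loses rank. A ring with short links tracks the level curve whose length is its own perimeter. In a static field it converges exponentially to a polygon inscribed in a level curve, and so does the discrete-time algorithm with small steps. Examples show that convergence can fail without a condition on the ring, and that the Polyak–Łojasiewicz inequality cannot replace strong convexity.

## I. INTRODUCTION

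A mobile sensor that reads only the value of a field can estimate the gradient by comparing readings with its neighbours. The estimate becomes singular when the sensors are collinear. For this reason Michael, Zelazo, Wood, Manzie and Shames [1] combine approximate gradient descent with a formation controller. They also simulate six agents with the controller removed, and report a looser configuration and a larger optimisation error. We ask what this uncontrolled network does.

Existing guarantees control the geometry by separate means. The sequel [2] requires a formation potential that dominates the squared estimation error. The methods of [3], [4] stabilise a chosen formation. In [5] any non-degenerate shape is allowed, but all robots follow one direction computed from all the readings. The strategy of [6] needs no prescribed formation, but uses a different control law. We know of no earlier guarantee, even of global existence, for the estimator of [1] acting alone.

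The closest mathematics concerns geometric flows. Polygon shortening was applied to rendezvous in [7]. For an isotropic quadratic field, our dynamics turn out to be a polygonal version of the length-preserving inverse curvature flow, which takes smooth convex curves to circles [8]. The gradient estimates then form the perpendicular bisector evolute studied in [9]. Length-preserving deformations of convex polygons are analysed in [10], and a numerical area ascent on such linkages appears in [11].

We show that the network is a linkage whose readings obey a consensus equation. In the plane, the estimation error points outwards and grows without bound as a vertex flattens, and we prove that this keeps the ring convex. A conservation law for the support function then gives the long-time behaviour. Thus, for strongly convex fields and convex rings, the collision avoidance, bounded estimation error and tracking sought in [1], [2] need no formation controller. We also identify the limiting configuration, where those works give a neighbourhood.

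Section II states the model. Section III treats networks in any dimension, and Section IV gives the global results for rings. Section V contains examples, and Section VI concludes.

## II. PROBLEM FORMULATION

Agent $i\in\{1,\dots,n\}$ has position $x^i\in\mathbb R^d$, neighbour set $\mathcal N^i$ and reading $y^i=f_t(x^i)$.

**Assumption 1.** The network is undirected and connected, and $|\mathcal N^i|=d$ for all $i$.

This is the smallest degree permitted in [1]. In the plane the network is a ring, as in the simulations there.

**Assumption 2 (Strong Convexity and Lipschitz Gradient).** Each $f_t$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

**Assumption 3 (Bounded Drift).** $\|\nabla f_t(x)-\nabla f_{t'}(x)\|\le\eta|t-t'|$ for all $x,t,t'$.

The minimiser $x_t^*$, called the *source*, therefore moves at speed at most $\eta/\mu$. Only differences of readings are used, so we normalise $f_t(x_t^*)=0$. The field is *static* if $\eta=0$. We often omit the subscript $t$.

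A configuration is *non-degenerate* if the $d$ link vectors at each agent are linearly independent. The least-squares estimate $\Lambda^i$ of [1] is then the unique solution of

$$\langle\Lambda^i,x^j-x^i\rangle=y^j-y^i,\qquad j\in\mathcal N^i.\tag{1}$$

Without the formation term, and with a common step $\alpha$, the algorithm and its continuous-time limit are

$$x^i_{k+1}=x^i_k-\alpha\Lambda^i(x_k),\tag{2}$$

$$\dot x^i=-\Lambda^i(x).\tag{3}$$

**Problem 1.** Decide whether these dynamics remain non-degenerate, and determine where the agents go.

## III. THE ZEROTH-ORDER NETWORK AS A LINKAGE

**Theorem 1.** *Under Assumption 1, and for any field, the flow (3) conserves $\|x^j-x^i\|$ for every link. Under (2),*

$$\|x^j_{k+1}-x^i_{k+1}\|^2=\|x^j_k-x^i_k\|^2+\alpha^2\|\Lambda^j-\Lambda^i\|^2.\tag{4}$$

*A non-degenerate configuration is at rest if and only if all readings are equal.*

*Proof.* Both ends of a link satisfy the same equation (1), so $\langle\Lambda^j-\Lambda^i,x^j-x^i\rangle=0$. This gives the first two claims. The last follows from (1) and connectedness. ∎

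**Remark 1.** No link can ever shorten, which is consistent with the loose configuration observed in [1]. The identities also hold with noisy readings, provided both ends of a link use the same two numbers.

Define weights $W_{ij}(x)$ by

$$-\nabla f(x^i)=\sum_{j\in\mathcal N^i}W_{ij}(x^j-x^i).$$

In a static field, (1) and (3) give

$$\dot y^i=\sum_{j\in\mathcal N^i}W_{ij}(x)(y^j-y^i).\tag{5}$$

This is a consensus equation wherever the weights are positive.

**Proposition 1.** *Let $f$ be static, and let $\bar x$ be a non-degenerate equilibrium with $W_{ij}(\bar x)>0$ on all links. For every neighbourhood $U$ of $\bar x$ there are a neighbourhood $U_0$ and constants $C,\lambda,\alpha_0>0$ with the following property. Solutions of (3), and of (2) with $\alpha\le\alpha_0$, that start in $U_0$ stay in $U$ and satisfy $\|\Lambda^i\|\le Ce^{-\lambda t}$, where $t=\alpha k$ for (2). In particular, they converge exponentially to an equilibrium.*

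*Proof.* Write (5) as $\dot y=-\mathcal L(x)y$ on $\mathbb R^n/\mathbb R\mathbf 1$. The matrix $\mathcal L(\bar x)$ is the Laplacian of a strongly connected weighted digraph, so its eigenvalues on this quotient have positive real parts. After shrinking $U$, there is therefore an inner product on the quotient, with norm $|\cdot|$, such that $(\mathcal L(x)y,y)\ge2\lambda|y|^2$ on $U$. By (1), also $\|\Lambda^i\|\le C'|y|$ there.

While the flow is in $U$, the quantity $|y|$ decays at rate $2\lambda$. For the iteration,

$$y_{k+1}=y_k-\alpha\mathcal L(x_k)y_k+O(\alpha^2|y_k|^2),$$

so $|y_{k+1}|\le(1-\lambda\alpha)|y_k|$ for small $\alpha$. In both cases each agent travels at most $C'|y_0|/\lambda$. This is too little to leave $U$ if $U_0$ is small. ∎

## IV. OPTIMISATION WITHOUT FORMATION CONTROL

From now on $d=2$, Assumptions 1–3 hold, and indices are taken modulo $n$. A *convex ring* is a configuration in which $x^1,\dots,x^n$ are the vertices of a strictly convex polygon $K$, in anticlockwise order. Its conserved quantities are

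$$\ell_i=\|x^{i+1}-x^i\|,\qquad \ell=\max_i\ell_i,\qquad\underline\ell=\min_i\ell_i,\qquad P=\sum_i\ell_i.$$

Put $\nu(\theta)=(\cos\theta,\sin\theta)$ and $T(\theta)=\nu'(\theta)$. The link from $x^i$ to $x^{i+1}$ has outer normal $\nu_i=\nu(\theta_i)$ and direction $T_i=T(\theta_i)$. The turning angle at $x^i$ is $\gamma_i=\theta_i-\theta_{i-1}\in(0,\pi)$.

Write (3) as $\dot x^i=-\nabla f(x^i)+w^i$, where $w^i=\nabla f(x^i)-\Lambda^i$ is the estimation error. Set $a_i=\langle w^i,T_{i-1}\rangle$ and $b_i=-\langle w^i,T_i\rangle$. Then

$$w^i=\frac{a_i\nu_i+b_i\nu_{i-1}}{\sin\gamma_i}.\tag{6}$$

By (1), $\ell_{i-1}a_i$ and $\ell_ib_i$ are the Taylor remainders $y^j-y^i-\langle\nabla f(x^i),x^j-x^i\rangle$ for $j=i-1$ and $j=i+1$. Hence

$$\tfrac\mu2\ell_{i-1}\le a_i\le\tfrac L2\ell_{i-1},\qquad\tfrac\mu2\ell_i\le b_i\le\tfrac L2\ell_i.\tag{7}$$

The factor $1/\sin\gamma_i$ is the one in the error bound of [1]. Formula (6) also gives the direction: the error pushes a nearly flat vertex outwards.

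**Theorem 2.** *For any $n\ge3$, the solution of (3) starting from a convex ring exists for all $t\ge0$ and remains a convex ring. There are $\gamma_*>0$ and $t_*$, depending only on $\mu,L,\ell_1,\dots,\ell_n$, such that for $t\ge t_*$ and all $i\ne j$,*

$$\gamma_*\le\gamma_i\le\pi-\gamma_*,\qquad\|x^i-x^j\|\ge\underline\ell\sin\gamma_*,\qquad\|w^i\|\le\bar\delta:=\frac{L\ell}{\sin\gamma_*}.$$

*Consequently $\limsup_{t\to\infty}\|x^i-x_t^*\|\le\bar\delta/\mu+\eta/\mu^2$.*

*Proof.* See Appendix A. ∎

To locate the ring more precisely, let $h(\theta)=\max_i\langle x^i,\nu(\theta)\rangle$ be its support function. Define

$$S(\theta)=\langle\Lambda^i,T(\theta)\rangle\quad\text{for }\theta_{i-1}\le\theta\le\theta_i.$$

By (1), $S$ is continuous. Since $T'=-\nu$, the flow satisfies the conservation law

$$\partial_th=\partial_\theta S\tag{8}$$

away from the angles $\theta_i$.

Let $K_t^*$ be the unique sublevel set of $f_t$ with perimeter $P$, and let $h^*$ be its support function. We measure the distance of the ring from $K_t^*$ by

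$$\Delta(t)^2=\frac1{2\pi}\int_0^{2\pi}(h-h^*)^2\,d\theta.$$

**Theorem 3.** *Let (3) start from any convex ring with $P\ge100\sqrt\kappa\,\ell$. Put $t_0=1/L$ and*

$$\varepsilon=26\kappa^{5/2}\ell+4\sqrt\kappa\,\eta/\mu^2.$$

*Then for all $t\ge t_0$,*

$$\Delta(t)^2\le\sqrt\kappa\,e^{-\mu(t-t_0)/(4\sqrt\kappa)}\Delta(t_0)^2+\varepsilon^2.\tag{9}$$

*If also $P\ge40\kappa^{3/4}\varepsilon$, the source lies inside the ring at all sufficiently large times.*

*Proof.* See Appendix B. ∎

The rate and the residual $\varepsilon$ do not depend on $n$, the shortest link or the initial shape. In a static field the readings reach exact agreement.

**Theorem 4.** *Let $f$ be static. Suppose that the initial convex ring satisfies at least one of the following:*

*(i) it contains the source, and $\min_iy^i>L^2\ell^2/(8\mu)$;*

*(ii) $P\ge300\kappa^{5/2}\ell$, with arbitrary position and shape.*

*Then (3) converges exponentially to a convex ring that surrounds the source and is inscribed in a level curve $\{f=y_\infty\}$, where*

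$$\frac{\mu P^2}{8\pi^2}\le y_\infty\le\frac{L(P+\pi\ell)^2}{8\pi^2}.\tag{10}$$

*For all sufficiently small $\alpha$, the iterates (2) from the same initial ring also remain convex rings. They converge geometrically to a ring around the source inscribed in a level curve, and each link grows by $O(\alpha)$ in total.*

*Proof.* See Appendix C. ∎

**Remark 2.** By (10), the final optimisation error is set by the initial perimeter. A formation controller is still needed if the ring is to be made smaller.

## V. EXAMPLES

### A. Moving quadratic sources

Let $f_t(x)=\frac12(x-c(t))^TH(x-c(t))$. Suppose that $\bar x$ solves (3) for the static field $\frac12x^THx$, and that $\dot o=-\nabla f_t(o)$. Adding an affine function to a field shifts every estimate by its gradient. Hence $x^i=\bar x^i+o$ solves (3) for $f_t$.

A regular $n$-gon of radius $\rho$ centred at the source has $y^i\ge\mu\rho^2/2$ and $\ell=2\rho\sin(\pi/n)$. It satisfies condition (i) whenever

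$$\kappa\sin(\pi/n)<1.$$

Such a ring may therefore be started anywhere. Its shape converges, and every estimate $\Lambda^i$ approaches the *exact* gradient $\nabla f_t(o(t))$ exponentially. This covers a regular hexagon in the field simulated in [1], for which $\kappa\approx1.57$.

### B. Isotropic sources

Here no condition on the link lengths is needed.

**Proposition 2.** *Let $f=\frac12\|x\|^2$, and let $o^i$ be the circumcentre of $x^{i-1},x^i,x^{i+1}$. Along (3), from any convex ring, the area $A$ strictly increases unless the ring is inscribed in a circle, and every $o^i$ converges to the source.*

*Proof.* By (1), $\Lambda^i=o^i$. In the basis $(\nu_i,T_i)$ write

$$x^i=(h_i,s_i-\tfrac{\ell_i}2),\quad x^{i+1}=(h_i,s_i+\tfrac{\ell_i}2),\quad o^i=(p_i,s_i),\quad o^{i+1}=(p_i',s_i).$$

Then

$$\det(o^i,x^i)-\det(o^{i+1},x^{i+1})=\det(o^i,o^{i+1})-\tfrac{\ell_i}2(p_i+p_i').$$

Since $\dot A=-\sum_i\frac{\ell_i}2(p_i+p_i')$, summing gives $\dot A=-2A_o$, where $A_o$ is the signed area of the polygon $(o^i)$.

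Let $J$ be rotation by $\pi/2$. For small $\epsilon$, the polygons $(x^i\pm\epsilon Jo^i)$ are convex with sides parallel to those of $K$, and their Minkowski average is $K$. Both have area $A+\epsilon^2A_o$, because the linear term is a multiple of $\sum_i\ell_is_i=\sum_i(y^{i+1}-y^i)=0$. By the Brunn–Minkowski inequality [13], the average of two convex bodies of equal area has at least that area, with equality only for translates. Thus $A_o\le0$, with equality only if all $o^i$ coincide.

By Theorem 2 and LaSalle's principle, the limit set is compact and consists of rings with a common circumcentre $o$. On this invariant set $\dot o=-o$, and boundedness for negative times forces $o=0$. ∎

Thus each agent locates the source exactly, in the limit, from the positions of its two neighbours. The area monotonicity is a polygonal counterpart of [8, Proposition 3.1].

### C. A ring that orbits

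Theorem 4 fails if both (i) and (ii) are dropped. Take

$$p_1=(-4,0),\quad p_2=(4,0),\quad p_3=(0,1),\quad B=\begin{pmatrix}1&1\\-2&-1\end{pmatrix},$$

and let $g_i=(B-\mu I)p_i+(0,6)$. At $\mu=0$, the six numbers $\langle g_i,p_j-p_i\rangle$ with $j\ne i$ are $-32,-2,-32,-18,-9,-1$. For small $\mu>0$, the function $\max_i\langle g_i,x-p_i\rangle$ therefore equals its $i$-th affine piece near $p_i$.

Smooth this function with a radial kernel of small support, and add $\frac\mu2\|x-o\|^2$, where $o$ is the circumcentre of the triangle. The result $f$ satisfies Assumption 2. For small $z$, $f(p_i+z)$ equals $\langle Bp_i,z\rangle$ plus a term independent of $i$. So the triangle translates according to $\dot z=-B^Tz$. Since $B^2=-I$, this motion is periodic.

### D. Breakdown under the Polyak–Łojasiewicz condition

The field $f(\xi,\zeta)=\xi^2+3\sin^2\xi+\zeta^2$ has a Lipschitz gradient and satisfies the Polyak–Łojasiewicz inequality assumed in [1]; the part in $\xi$ is an example from [12]. It is strictly concave in $\xi$ for $|\xi-\pi/2|\le1/2$. Place four agents at $(\pi/2,0)$ plus the offsets

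$$(-\tfrac12,0),\quad(0,-\epsilon),\quad(\tfrac12,0),\quad(0,\tfrac12).$$

In a small neighbourhood of the configuration with $\epsilon=0$, the sum $a_2+b_2$ is negative and bounded away from zero, and $\sin\gamma_i$ is bounded below for $i\ne2$. Identity (12) of Appendix A does not use convexity of $f$, and gives $\dot\gamma_2\le-c/\gamma_2$ there for some $c>0$. All speeds are $O(1/\gamma_2)=O(-\dot\gamma_2)$. The agents therefore travel only $O(\epsilon)$, and three of them become collinear in time $O(\epsilon^2)$. So Theorem 2 does not extend to the full function class of [1].

## VI. CONCLUSION

The neighbour-based gradient estimate conserves link lengths, and in a strongly convex planar field its error keeps a convex ring non-degenerate. A ring with short links surrounds the source and settles on a level curve selected by its perimeter.

The results for general drifting fields concern the flow, and the admissible step size in Theorem 4 is not explicit. We do not claim that the powers of $\kappa$ are optimal. Global behaviour in three dimensions, where Theorem 1 and Proposition 1 still apply, remains open.

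## APPENDIX

Let $A$ and $D$ be the area and diameter of $K$. We use Cauchy's formula $\int_0^{2\pi}h\,d\theta=P$ [13]. It implies that perimeter increases under inclusion of convex sets, and that $2D<P\le\pi D$.

If $K$ has width $V$ perpendicular to a diameter, then $A\ge DV/2$ and $P\le2D+2V$. Also, $K$ lies in a sector at $x^i$ of radius $D$ and angle $\pi-\gamma_i$. Hence

$$\frac{P-2D}{2D}\le\frac{2A}{D^2}\le\pi-\gamma_i.\tag{11}$$

Maxima and minima of finitely many $C^1$ functions are differentiated from the right, along an active index.

### A. Proof of Theorem 2

We work on the maximal interval on which the solution is a convex ring. We first bound the turning angles away from $\pi$, and then away from $0$.

**Step 1: a thin ring shortens its diameter.** Put

$$\vartheta=\arctan\frac1{8\kappa},\qquad\delta=\min\{\underline\ell(1-\cos\vartheta),\,P-2\ell\}>0.$$

Suppose that $P-2D<\delta$. Let $x^q-x^p=Du$ be any diameter, and write $x^j=x^p+\xi_ju+\zeta_ju^\perp$. Since $D>\ell$, agents $p$ and $q$ are not neighbours.

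The coordinate $\xi$ is monotone on both boundary chains from $x^p$ to $x^q$, so

$$\sum_i\ell_i(1-|\langle T_i,u\rangle|)=P-2D.$$

Every link therefore makes an angle of at most $\vartheta$ with the line $\mathbb Ru$. For $j\ne p,q$ it follows that

$$\min(\xi_j,D-\xi_j)\ge\underline\ell\cos\vartheta,\qquad|\zeta_j|\le\frac{\min(\xi_j,D-\xi_j)}{8\kappa}\le\frac{\xi_j(D-\xi_j)}{4\kappa D}.$$

By the mean value theorem, the gradient $g$ at some point of the diameter satisfies $\langle g,x^q-x^p\rangle=y^q-y^p$. The function $F(x)=f(x)-y^p-\langle g,x-x^p\rangle$ vanishes at $x^p$ and $x^q$, and $\|\nabla F\|\le LD$ on $K$. Strong convexity along the diameter gives, for $j\ne p,q$,

$$F(x^j)\le-\tfrac\mu2\xi_j(D-\xi_j)+LD|\zeta_j|\le-\tfrac\mu4\xi_j(D-\xi_j)\le-\tfrac\mu5\underline\ell^2.$$

Put $c_0=\mu\underline\ell^2/(5\ell)$. By (1), $\langle\Lambda^p-g,v\rangle\le-c_0$ for both unit link vectors $v$ leaving $x^p$. The vector $u$ is a nonnegative combination of these, with coefficients summing to at least one. Thus $\langle\Lambda^p-g,u\rangle\le-c_0$, and likewise $\langle\Lambda^q-g,-u\rangle\le-c_0$. Adding gives $\dot D\le-2c_0$. Therefore

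$$P-2D(t)\ge\min\{\delta,\,P-2D(0)+4c_0t\}.$$

By (11), $\pi-\gamma_i$ is bounded below on the whole interval, and is at least $\delta/P$ for $t\ge\delta/(4c_0)$.

**Step 2: no arc of the ring can flatten.** Suppose that all $\gamma_i\le\pi-\beta$ from time $t_1$ on, with $\beta>0$. The positive constants below depend only on $\beta,\mu,L$ and the link lengths. Put $\sigma_i=(a_i+b_i)/\sin\gamma_i$. By (7),

$$c_1/\gamma_i\le\sigma_i\le c_2/\gamma_i.$$

Since $\ell_i\dot\theta_i=\langle\dot x^i-\dot x^{i+1},\nu_i\rangle$, formula (6) gives

$$\ell_i\dot\theta_i=\sigma_i-\sigma_{i+1}-b_i\tan\tfrac{\gamma_i}2+a_{i+1}\tan\tfrac{\gamma_{i+1}}2+\langle\nabla f(x^{i+1})-\nabla f(x^i),\nu_i\rangle.\tag{12}$$

The last three terms are bounded. For a proper arc $I=\{p,\dots,q\}$ of consecutive agents, the total turning $\Gamma_I=\sum_{i\in I}\gamma_i=\theta_q-\theta_{p-1}$ therefore satisfies

$$\dot\Gamma_I\ge\frac{\sigma_q-\sigma_{q+1}}{\ell_q}+\frac{\sigma_p-\sigma_{p-1}}{\ell_{p-1}}-c_3.$$

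Let $M=1+2c_2/c_1$ and $G=\min_IM^{-|I|}\Gamma_I$. The minimum is over all nonempty arcs, including the whole ring, for which $\Gamma_I=2\pi$. Suppose that

$$G<G_0:=M^{-n}\min\{2\pi,\ c_1/(2\ell c_3)\}.$$

Then any minimising arc $I$ is proper, and $\Gamma_I<c_1/(2\ell c_3)$. Comparison with its two extensions by one agent gives $\gamma_{p-1},\gamma_{q+1}\ge(M-1)\Gamma_I$. Hence

$$\sigma_{p-1},\sigma_{q+1}\le\frac{c_1}{2\Gamma_I},\qquad\sigma_p,\sigma_q\ge\frac{c_1}{\Gamma_I},$$

and $\dot\Gamma_I\ge c_1/(\ell\Gamma_I)-c_3\ge c_3$. Consequently

$$\gamma_i(t)\ge G(t)\ge\min\{G_0,\ G(t_1)+M^{-n}c_3(t-t_1)\}.$$

**Step 3: conclusion.** With $t_1=0$, the two steps confine all angles to a compact subinterval of $(0,\pi)$. The errors $w^i$ are then bounded, and $\nabla f_t$ grows at most linearly. So the solution is global and remains a convex ring. Applying Step 2 again with $t_1=\delta/(4c_0)$ and $\beta=\delta/P$ gives $\gamma_*$ and $t_*$.

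Among the vertices not on a given side, the nearest to its line is adjacent to that side, and its distance is at least $\underline\ell\sin\gamma_*$. This proves the separation bound. The bound on $w^i$ follows from (6) and (7). Finally, strong convexity gives, almost everywhere after $t_*$,

$$\tfrac d{dt}\|x^i-x_t^*\|\le-\mu\|x^i-x_t^*\|+\bar\delta+\eta/\mu.\qquad∎$$

### B. Proof of Theorem 3

We first exclude sharp corners with constants independent of $n$. We then construct a Lyapunov function for (8).

**Step 1: a lower bound on the area.** Suppose that $A\le P^2/(200\kappa)$. Then $A/D^2<1/20$, and (11) gives $D\ge0.45P$. Since $\ell\le P/100$, also $D-2\ell\ge0.43P$.

We have $\dot A=\sum_i\langle\dot x^i,N_i\rangle$, where $N_i=\frac12(\ell_{i-1}\nu_{i-1}+\ell_i\nu_i)$. Here $\sum_iN_i=0$ and $\sum_i\|N_i\|\le P$. The polygon lies in the disc of radius $P/4$ about the midpoint of any chord that bisects its perimeter. So the terms $-\nabla f(x^i)$ contribute at least $-LP^2/4$ to $\dot A$.

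The errors contribute

$$\langle w^i,N_i\rangle=\frac{a_i(\ell_i+\ell_{i-1}\cos\gamma_i)+b_i(\ell_{i-1}+\ell_i\cos\gamma_i)}{2\sin\gamma_i}.$$

If $\gamma_i\le\pi/2$, this is at least $\mu m_i^2\cot\gamma_i\ge0$, where $m_i=(\ell_{i-1}+\ell_i)/2$. If $\gamma_i>\pi/2$, then by (11) it is at least

$$-\tfrac12L\ell^2\cot(\pi-\gamma_i)\ge-L\ell^2P^2/(16A).$$

There are at most three vertices of the second kind. As $L\ell^2\le10^{-4}\mu P^2$, together they contribute at least $-2\cdot10^{-5}\mu P^4/A$.

Now view the two boundary chains as graphs over a diameter $[0,D]$. Let $s_i\ge\gamma_i$ be the absolute change of slope at an interior vertex with abscissa $\xi_i$. Integrating by parts twice gives

$$2A=\sum_is_i\,\xi_i(D-\xi_i).$$

For $\mathcal J=\{i:D/4\le\xi_i\le3D/4\}$ we obtain $\sum_{\mathcal J}\gamma_i\le32A/(3D^2)\le8/15$. On $[0,8/15]$ we have $\tan\gamma\le9\gamma/8$, so $\sum_{\mathcal J}\tan\gamma_i\le12A/D^2$.

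The half-links at the vertices of $\mathcal J$ cover both chains over $[D/4+\ell/2,\,3D/4-\ell/2]$. Thus $\sum_{\mathcal J}m_i\ge D-2\ell$. By the Cauchy–Schwarz inequality,

$$\sum_{\mathcal J}m_i^2\cot\gamma_i\ge\frac{(D-2\ell)^2D^2}{12A}\ge0.0031\frac{P^4}A.$$

Altogether, $\dot A\ge0.003\mu P^4/A-LP^2/4\ge LP^2/4$. Hence $A\ge P^2/(200\kappa)$ for all $t\ge t_0$, and then $\pi-\gamma_i\ge1/(25\kappa)$ by (11).

For $\theta=\theta_{i-1}+\tau$ with $0\le\tau\le\gamma_i$, it follows that

$$|\langle w^i,T(\theta)\rangle|=\frac{|a_i\sin(\gamma_i-\tau)-b_i\sin\tau|}{\sin\gamma_i}\le13\kappa L\ell.\tag{13}$$

Indeed, the quotient is at most $L\ell/2$ if $\gamma_i\le\pi/2$. Otherwise its numerator is at most $L\ell/2$ and $\sin\gamma_i\ge1/(26\kappa)$.

**Step 2: a coordinate adapted to the field.** Let $z(\xi,\theta)$ minimise $f$ on the line $\langle x,\nu(\theta)\rangle=\xi$. Define

$$R(\xi,\theta)=\operatorname{sgn}\big(\xi-\langle x^*,\nu(\theta)\rangle\big)\sqrt{2f(z)}.$$

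The gradient at $z$ is a multiple of $\nu$ with the sign of $R$, and $2\mu f\le\|\nabla f\|^2\le2Lf$. Where $R\ne0$, the envelope theorem therefore gives

$$\partial_\xi R=q,\qquad\partial_\theta R=-q\langle z,T\rangle,\qquad q=\frac{\|\nabla f(z)\|}{\sqrt{2f(z)}}\in[\sqrt\mu,\sqrt L].\tag{14}$$

Since $R$ is continuous, it is locally Lipschitz.

For the dependence on time, put $e=\eta|t'-t|$ and $s=\|x^*_{t'}-x^*_t\|$, and take $z$ at time $t$. The function $f_{t'}-f_t$ is $e$-Lipschitz, so

$$\tfrac12R_{t'}^2\le f_{t'}(z)-f_{t'}(x^*_{t'})\le\tfrac12R_t^2-\tfrac\mu2s^2+e\Big(\frac{|R_t|}{\sqrt\mu}+s\Big)\le\tfrac12\Big(|R_t|+\frac e{\sqrt\mu}\Big)^2.$$

The roles of $t$ and $t'$ are symmetric, and $R_t$ changes sign only by passing through zero. Hence

$$|R_{t'}-R_t|\le\eta|t'-t|/\sqrt\mu.\tag{15}$$

Put $r(\theta)=R(h(\theta),\theta)$. For the level set, $R(h^*(\theta),\theta)$ is the constant $r^*>0$ with $K^*=\{f\le(r^*)^2/2\}$.

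For $\theta_{i-1}<\theta<\theta_i$ we have $h'=\langle x^i,T\rangle$, and $x^i-z(h(\theta),\theta)=\omega T$ for some scalar $\omega$. Where $r\ne0$, (14) gives $r'=q\omega$. Strong convexity gives

$$\omega\langle\nabla f(x^i),T\rangle=\langle\nabla f(x^i)-\nabla f(z),x^i-z\rangle\ge\mu\omega^2.$$

Combining this with (13), we obtain for $t\ge t_0$

$$r'S\ge\frac\mu{\sqrt L}(r')^2-13\kappa L\ell\,|r'|.\tag{16}$$

This holds almost everywhere, because $r'=0$ almost everywhere on $\{r=0\}$.

**Step 3: the Lyapunov function.** Let $\|\cdot\|_2$ be the root mean square over $\theta$, and put $X=\|r'\|_2$. Define

$$E=\frac1{2\pi}\int_0^{2\pi}\!\int_{h^*(\theta)}^{h(\theta)}\big(R(\xi,\theta)-r^*\big)\,d\xi\,d\theta.$$

The perimeters of $K$ and $K^*$ agree, so $h-h^*$ has mean zero and $r-r^*$ vanishes somewhere. As in [8, Section 4.3], Wirtinger's inequality then applies and gives $\|r-r^*\|_2\le2X$. By (14),

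$$\frac{\sqrt\mu}2\Delta^2\le E\le\frac{\sqrt L}2\Delta^2,\qquad E\le\frac{\|r-r^*\|_2^2}{2\sqrt\mu}\le\frac{2X^2}{\sqrt\mu},\qquad\Delta\le\frac{2X}{\sqrt\mu}.\tag{17}$$

The function $h_t^*$ is continuous in $t$. Indeed, $h_t^*-h_{t'}^*$ vanishes somewhere, so (15) bounds $|r_t^*-r_{t'}^*|$, and (14) then gives $|h_t^*-h_{t'}^*|\le2\eta|t-t'|/\mu$. Thus $E$ is continuous.

Write $\mathcal F_t(g)=\frac1{2\pi}\int_0^{2\pi}\int_0^{g(\theta)}R_t\,d\xi\,d\theta$. Then $E(t)=\mathcal F_t(h_t)-\mathcal F_t(h_t^*)$. Since $R_t$ increases in $\xi$, the function $h_t^*$ minimises $\mathcal F_t$ among functions with integral $P$. In particular $\mathcal F_t(h_t^*)\le\mathcal F_t(h_{t'}^*)$. With (15), this gives for $t'>t$

$$E(t')-E(t)\le\mathcal F_t(h_{t'})-\mathcal F_t(h_t)+\frac\eta{\sqrt\mu}(t'-t)\Delta(t').$$

Divide by $t'-t$ and let $t'\downarrow t$. Use (8), and integrate by parts, which is valid because $r$ and $S$ are periodic and Lipschitz. By (16) and (17), the upper right derivative of $E$ satisfies

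$$\dot E\le-\frac1{2\pi}\int_0^{2\pi}r'S\,d\theta+\frac{\eta\Delta}{\sqrt\mu}\le-\frac\mu{\sqrt L}X(X-X_0),\qquad X_0=\frac{\sqrt\mu\,\varepsilon}2.\tag{18}$$

Since $X(X-X_0)\ge\frac12(X^2-X_0^2)$, (17) yields

$$\dot E\le-\frac\mu{4\sqrt\kappa}\Big(E-\frac{\sqrt\mu}2\varepsilon^2\Big).$$

Integrating and using (17) once more proves (9).

**Step 4: enclosure.** The set $K^*$ lies between the discs about $x^*$ of radii $r^*/\sqrt L$ and $r^*/\sqrt\mu$. Hence

$$r^*\ge\sqrt\mu\,P/(2\pi),\tag{19}$$

and $K^*$ contains the disc about $x^*$ of radius $\rho=P/(2\pi\sqrt\kappa)$.

Suppose that $x^*$ is not interior to $K$. Then the Hausdorff distance $d_H=\max|h-h^*|$ is at least $\rho$. Any point of $K$ is within $d_H+P/2$ of any point of $K^*$, so $h-h^*$ is $(d_H+P/2)$-Lipschitz. Integrating near a maximum of $|h-h^*|$ gives

$$2\pi\Delta^2\ge\frac{2d_H^3}{3(d_H+P/2)}\ge\frac{\rho^3}P.$$

Thus $\Delta\ge P/(4\pi^2\kappa^{3/4})$. If $P\ge40\kappa^{3/4}\varepsilon$, this lower bound exceeds $\varepsilon$, which contradicts (9) for large $t$. ∎

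### C. Proof of Theorem 4

**Step 1: condition (ii) leads to condition (i).** Here $\eta=0$, so $X_0=13\kappa^{5/2}\sqrt\mu\,\ell$. Since $E\ge0$, inequality (18) forces $X\le1.001X_0$ at some time after $t_0$. As $r-r^*$ has a zero, at that time

$$\max|r-r^*|\le\tfrac12\int_0^{2\pi}|r'|\,d\theta\le\pi X<41\kappa^{5/2}\sqrt\mu\,\ell.$$

By (19) and (ii), $r^*>47\kappa^{5/2}\sqrt\mu\,\ell$. Hence $r(\theta)>L\ell/(2\sqrt\mu)$ for all $\theta$. Positivity of $r$ places the source inside $K$. Every agent lies on a support line, so $y^i\ge\frac12\min r^2>L^2\ell^2/(8\mu)$.

**Step 2: condition (i) is invariant.** Put $x^*=0$ and $m=\min_iy^i$, and assume (i). Every boundary point is within $\ell/2$ of an agent. Therefore

$$\operatorname{dist}(0,\partial K)\ge\sqrt{2m/L}-\ell/2>0.\tag{20}$$

Let $y^i=m$ and $g=\nabla f(x^i)$, and let $v_\pm$ be the unit vectors from $x^i$ to its neighbours. The inequalities $y^{i\pm1}\ge y^i$ and the Lipschitz bound on the gradient give $\langle-g,v_\pm\rangle\le L\ell/2$. For $u=-x^i/\|x^i\|$, strong convexity gives

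$$\langle-g,u\rangle\ge\frac m{\|x^i\|}+\frac\mu2\|x^i\|\ge\sqrt{2\mu m}>\frac{L\ell}2.$$

By (20), $u$ lies strictly between $v_-$ and $v_+$ on the unit circle. So the linear function $\langle-g,\cdot\rangle$ has a positive maximum in the interior of this arc. That maximum can only be at $-g/\|g\|$. Hence

$$W_{i,i-1},\,W_{i,i+1}>0\quad\text{whenever }y^i=m.\tag{21}$$

By (5), $m$ is nondecreasing. By (20), the source cannot reach the boundary. Thus (i) holds for all later times.

**Step 3: convergence.** By Theorem 2, the limit set $\Omega$ is a nonempty compact invariant set of convex rings. Condition (i) holds on $\Omega$, and $m$ has a constant value $y_\infty$ there.

Take a trajectory in $\Omega$, defined for all real times, and suppose that $y^i=y_\infty$ at some instant. Then $y^i$ has a minimum in time at that instant, so $\dot y^i=0$. By (5) and (21), both neighbours also read $y_\infty$. Going around the ring shows that all readings agree.

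Every point of $\Omega$ is therefore an equilibrium, and (21) makes all its weights positive. The solution comes arbitrarily close to such a point $\bar x$, so Proposition 1 gives exponential convergence.

The limiting polygon lies in the disc of radius $\sqrt{2y_\infty/\mu}$. By (20), it contains the disc of radius $\sqrt{2y_\infty/L}-\ell/2$. Comparing perimeters gives (10).

**Step 4: discrete time.** Apply Proposition 1 at $\bar x$, with a neighbourhood $U$ whose closure consists of convex rings surrounding the source. The flow enters the interior of $U_0$ in finite time. The field $\Lambda$ is $C^1$ near this part of the trajectory, so the Euler scheme (2) approximates it uniformly as $\alpha\to0$.

For small $\alpha$ the iterates therefore remain convex rings, enter $U_0$ after $O(1/\alpha)$ steps, and then converge geometrically. Over both phases, $\sum_k\|\Lambda^i(x_k)\|^2=O(1/\alpha)$. By (4), each link grows by $O(\alpha)$ in total. ∎
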